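# Quickest Search Over Markov-Dependent Sequences: The Optimal Delay and the Price of an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider an infinite ordered collection of data sequences, each generated by one of $K$ known distributions. The labels of these distributions form a stationary, irreducible and aperiodic Markov chain. A searcher may measure any sequence at any time. It must identify, with error probability at most $\delta\le1/8$, a sequence carrying a target label of stationary probability at most $1/2$. This paper determines the minimum expected number of measurements for every such kernel $P$, up to factors that depend only on $K$ and the distributions. The minimum is $\Lambda(P)+\log(1/\delta)$, where $\Lambda(P)$ is an explicit index computed by Gaussian elimination. Dependence is worth only a constant factor with two labels, but it can shorten the search exponentially with three. The paper then considers a kernel that is unknown, except that its nonzero entries are at least $1/n$. A single procedure, which alternates between searching and learning time scales, is within a factor $O(\log\log n)$ of the optimum for every such kernel. For each $K\ge3$, large $n$ and $\delta\ge e^{-\sqrt n}$, no procedure has a worst-case factor of smaller order.**

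***Index Terms*—Controlled sensing, Markov chains, model uncertainty, noisy binary search, quickest search.**

## I. Introduction

Many monitoring tasks amount to finding one data stream of a desired kind among a great many, such as an idle channel in a wide spectrum. Neighboring streams are often coupled, so a measurement of one is informative about others. Two questions follow. How much can the coupling shorten the search? How much of that gain survives when the coupling is unknown?

For independent streams with two labels, the optimal rule is known [1], [3], as is the order of its delay [2]. Heydari, Tajer and Poor [4] treated two labels governed by a known Markov kernel, with a searcher that scans the streams in order. Their optimal rule depends on the kernel. This led Heydari and Tajer [5] to study joint search and learning under an unknown kernel. The guarantees in [5] are asymptotic in a vanishing cost per sample, with the model held fixed. They do not describe how the delay grows as the target becomes rare, which is when dependence could matter most.

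This paper answers both questions uniformly over kernels, for any fixed number $K$ of labels.

1. The optimal delay has order $\Lambda(P)+\log(1/\delta)$ for an explicit index $\Lambda(P)$ (Theorem 1). Two operations suffice to attain it: sampling inside a region rich in one state, and bisecting the boundary between two regions.
2. If nothing is known about the kernel except that its nonzero entries are at least $1/n$, one procedure has delay $O(\Lambda(P)\log\log n+\log(1/\delta))$ (Theorem 2). It estimates a bounded number of time scales and no transition probabilities.
3. Unless $\delta$ is extremely small, the worst-case price of not knowing the kernel has order exactly $\log\log n$ for every $K\ge3$. For $K=2$ it is bounded (Theorem 3).

The model differs from that of [4], [5]. It allows more labels and an unlimited supply of streams, and the searcher may skip and revisit streams. The last freedom is essential for the exponential gain in Section VII. Only the search objective is considered, and not the estimation loss of [5]. The constants depend on the observation distributions and grow rapidly with $K$.

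Other related work concerns a single anomaly among finitely many streams [6], [7], and independent coins with unknown parameters [8]. The value of knowing an input's structure is studied for collision and subgraph problems in [9]. Markov chains have been explored with rewinding [10], with separate costs for steps and checks [11], and through local access to a random walk [12]. To our knowledge, neither the optimal delay for a general kernel nor the price of an unknown kernel has been determined before.

Several ingredients are borrowed. The elimination underlying $\Lambda(P)$ is state reduction [13], and the stagewise enrichment resembles multilevel splitting [14]. The backtracking walk adapts noisy binary search [15]. The use of geometrically spaced cutoffs, and the idea behind the lower bound on the price, come from universal restart strategies [16].

Section II states the model, and Section III gives the optimal delay. Sections IV and V describe the search and learning routines, which Section VI combines. Section VII treats spectrum sensing, and Section VIII concludes. Detailed proofs are in the appendices.

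## II. Model and Formulation

### A. Data Model

There is one sequence at each position $u\in\mathbb Z$. Its label $\mathsf T_u$ takes one of $K\ge2$ values, one of which is the target $\star$. The process $(\mathsf T_u)$ is a stationary Markov chain with kernel $P$, and $\pi_\star=\mathbb P(\mathsf T_0=\star)$. Given the labels, all measurements are independent, and those from position $u$ have distribution $F_{\mathsf T_u}$.

### B. Sampling Model

At each time a possibly randomized procedure selects any position and takes one measurement from it. After $\tau$ measurements it declares a position $\hat u$. It is *$\delta$-reliable* under $P$ if $\tau<\infty$ almost surely and $\mathbb P(\mathsf T_{\hat u}\ne\star)\le\delta$.

For lower bounds we also use *probers*, which are told the exact label of each position they select. A prober can simulate any procedure.

### C. Problem Formulation

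Let $\mathsf D(P,\delta)$ be the infimum of $\mathbb E_P\tau$ over procedures that are $\delta$-reliable under $P$. These procedures may depend on $P$.

Let $\mathcal P_n$ contain the kernels that satisfy the assumptions below and whose nonzero entries are at least $1/n$. The *price of an unknown kernel* is

$$\Gamma(n,\delta)=\inf\ \sup_{P\in\mathcal P_n}\frac{\mathbb E_P\tau}{\mathsf D(P,\delta)},\tag{1}$$

where the infimum is over procedures that are $\delta$-reliable under every $P\in\mathcal P_n$.

### D. Assumptions

1. The $K$ distributions are known and distinct, with finite pairwise Kullback–Leibler divergences.
2. The kernel is irreducible and aperiodic, and $\pi_\star\le1/2$.
3. The error level satisfies $0<\delta\le1/8$, and $n\ge16$.

The symbols $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, depend only on $K$ and the distributions. We write $a\vee b=\max(a,b)$.

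## III. The Optimal Delay

### A. Time Scales and Blocks

A searcher can exploit nearly periodic patterns. We therefore attach to each label the phase $u\bmod K!$. The resulting *state* $X_u$ takes $M=K\cdot K!$ values and forms an irreducible chain. Its kernel is denoted by $p$, and its $t$-step kernel by $p_t$. The *weight* $w(\gamma)$ of a path $\gamma$ is the product of its transition probabilities.

Number the states greedily. State 1 carries a most probable label. Once $1,\dots,k-1$ are chosen, let $g_k(x,y)$ be the expected number of visits to $y$, starting from $x$, before the chain reaches $\{1,\dots,k-1\}$. Choose state $k$ to maximize $g_k(x,x)$ among the remaining states, and set $G_k=g_k(k,k)$. With $G_1=\infty$, these *time scales* satisfy $G_1\ge\dots\ge G_M\ge1$.

A *passage* from $a$ to $b$ is a path of at least one step whose interior states all exceed $a\vee b$. If its smallest interior state is $k$, it is a *block* of type $(a,k,b)$. Cutting the block at its visits to $k$ gives its *children*: a passage from $a$ to $k$, some passages from $k$ to $k$, and a passage from $k$ to $b$.

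Let $W(a,b)$ be the total weight of the passages from $a$ to $b$. Let $W_j(a,b)$ be the weight of those whose interior states are all at least $j$, and $W(a,k,b)$ the weight of the blocks of type $(a,k,b)$. Then

$$W(a,k,b)=W(a,k)\,G_k\,W(k,b),\qquad W_j(a,b)=p(a,b)+\sum_{k\ge j}W(a,k,b).\tag{2}$$

Together with $G_k=1/(1-W(k,k))$, these are the recursions of Gaussian elimination.

### B. The Index

The trajectory is a concatenation of passages from 1 to 1. Each position with a state $k>1$ lies inside a nested family of blocks, the last of which has smallest interior state $k$.

Accordingly, a *route* is a sequence of block types $(a_s,k_s,b_s)$, $s=1,\dots,S$, of positive weight, such that $a_1=b_1=1$, state $k_S$ has label $\star$, and

$$(a_{s+1},b_{s+1})\in\{(a_s,k_s),\,(k_s,k_s),\,(k_s,b_s)\}.$$

For step $s$, write $(a,k,b)=(a_s,k_s,b_s)$ and $i=a\vee b$. For a *loop* step ($a=b$), define

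$$\rho_s=G_iW(i,k,i),\qquad\kappa_s=G_kW(i,k,i).\tag{3}$$

For a *crossing* step ($a\ne b$), define

$$\rho_s=\frac{W(a,k,b)}{W(a,b)},\qquad\kappa_s=\min_{i<j\le k}\frac{W(a,k,b)}{W_j(a,b)\log(eG_i/G_j)}.\tag{4}$$

The supply $\rho_s$ is the mean number of blocks of the new type per parent block. The yield $\kappa_s$ is the number of them that one measurement can locate, and the logarithm is the cost of bisection. Set

$$\mu_1=\kappa_1,\qquad\mu_s=\min\{\kappa_s,\ \rho_s\mu_{s-1}\},\qquad\Lambda(P)=\min_{\text{routes}}\ \max_{s\le S}\frac1{\mu_s}.\tag{5}$$

If state 1 has label $\star$, use the empty route and set $\Lambda(P)=1$.

**Theorem 1 (Optimal Delay):** Under the assumptions of Section II-D,

$$\mathsf D(P,\delta)\asymp\Lambda(P)+\log(1/\delta).$$

*Proof:* The upper bound uses the routine of Section IV. The lower bound rests on the next proposition. See Appendix E. ∎

**Proposition 1:** A prober that makes at most $B$ probes encounters $\star$ with probability at most $CB/\Lambda(P)$.

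*Proof:* Whether a window is ever probed is decided outside that window. We may therefore exchange its contents and compare weights. See Appendix B. ∎

## IV. Search With Given Time Scales

The searcher first slows the chain down. Virtual position $v$ refers to the sequence indexed by the sum of $v$ private fair bits. Along virtual positions, the states have kernel $(I+p)/2$. This doubles each $G_k$, halves each $W(a,k,b)$, and halves $W_j(a,b)$ for $a\ne b$. Hence the numbering and (3)–(5) are unchanged. In Sections IV–VI and Appendices C and D, all notation refers to this slowed chain.

### A. Checks and Cells

A *check* of a claim about the states at one or two positions uses $O(1)$ measurements and errs with probability at most $1/100$. A *sequential check* repeats checks and rejects as soon as at least half of those made so far have failed. If it has a limit $t$, it accepts after $t$ checks without rejection. It has three properties, verified in Appendix A:

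- A true claim is rejected with probability at most $1/50$.
- A false claim survives $t$ checks with probability at most $5^{-t}$.
- Rejection contributes $O(1)$ to the expected number of checks.

A *cell* is an interval whose ends count as probed and whose interior has not been probed.

A *run* takes as input a route, a budget $B$, an integer $\bar G\ge G_2$, and integer estimates $\hat G_s$. The estimate $\hat G_s$ is *calibrated* if

$$G_{k_s}\le\hat G_s\le64M\,G_{k_s}.$$

Put $\hat G_0=B\bar G$ and $L_s=A^{M+1-s}\hat G_s$. The integers $A_1$, $A_0$ and $A$ used here and below are large, are chosen in that order, and depend only on $K$.

Stage $s$ of the run produces a list of at most $C_sB$ cells of length $L_s$ with disjoint interiors. Such a cell is *true* if its ends have states $(a_{s+1},b_{s+1})$, where $a_{S+1}=b_{S+1}=k_S$ and $k_0=1$.

Stage 0 produces one cell, placed $2M\bar G$ positions to the right of all earlier probes. For $s\ge1$, write $L'=L_{s-1}$ and $L=L_s$. The run is abandoned if $L'<A_0L$.

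### B. Loop Stage

First *screen* the previous list. In each round, advance by one check a sequential check that each surviving cell is true, and drop the rejected cells. Stop after $12C_{s-1}B$ checks in total, and let $R$ be the number of completed rounds.

From each survivor $[u,u+L']$, output the cells

$$[u+(3j+1)L,\ u+(3j+2)L],\qquad0\le j<\min\{R,\lfloor L'/(3L)\rfloor\}.$$

### C. Crossing Stage

Each cell of the previous list is handled by a *walk*. Let $\ell_h=2^{-h}L'$, and let $H$ be the largest integer with $\ell_H\ge A_0L$.

A *node* of height $h$ is a pair $v<v'$ in the cell with $v'-v\le\ell_h$. It is *valid* if its states are $(a_s,b_s)$. Its *range* is the set of positions of the cell within distance $2\ell_h$ of $v$. The walk keeps a stack of nodes, which initially holds the ends of the cell at height 0. One step is as follows.

1. Test whether the top node is valid. If it fails, pop it.
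2. If it passes, draw $A_1$ independent uniform pairs from its range. Push the first pair, if any, that is a node of the next height and tests valid.
3. In either case, advance by one check a sequential check that the cell is true.

The tests in items 1 and 2 use enough repetitions that all of them are right with probability at least $199/200$. The walk is abandoned if the sequential check rejects, or if its height after $t$ steps is below $t/2$.

On first reaching height $H$, the walk *peeks* with length $L$ and ends. To peek, it draws $u$ uniformly from the range of the top node. It outputs $[u,u+L]$ if this interval lies in the parent cell and has an unprobed interior.

The walks are executed in list order, subject to a total of $C_s'B$ steps.

**Proposition 2:** The constants $C_s$ and $C_s'$ can be chosen so that the following holds. Every run uses $O(B)$ measurements. If the route attains $\Lambda(P)$, the estimates are calibrated, and $B\ge\Lambda(P)$, then the final list contains a true cell with probability at least $c$, conditionally on everything preceding the run.

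*Proof:* See Appendix C. ∎

## V. Learning the Time Scales

Let $P\in\mathcal P_n$. From every state, a self-avoiding path of fewer than $M$ steps reaches state 1. We can therefore take $\bar G=2n^M$.

Suppose $\hat G_1,\dots,\hat G_{s-1}$ are available, and write $(a,k,b)$ for step $s$. Call a state *low* if it is smaller than $k$. The idea is to find a long cell that starts in state $k$ and to measure how soon a low state appears in it.

*1) Candidates.* If $a=b$, execute stages $0,\dots,s-1$ and screen the resulting list. In each survivor, examine $R$ equally spaced positions in its second quarter, from left to right. At each position, apply a sequential check with limit $R+2$ to the claim that its state is $k$. At the first acceptance in a survivor, output the interval from that position to the survivor's right end.

If $a\ne b$, do the following for each power of two $d\le2\log_2L'+1$. Execute stages $0,\dots,s-1$ afresh, and then run the walks up to height $d$, with a total of $O(B)$ steps. On first reaching each height $h\ge0$, a walk peeks with length $L^{(h)}=\lfloor\ell_h/A_0\rfloor$, provided this is positive. If the peek gives a cell, apply a sequential check with limit $h+3$ to the claim that its ends have states $(k,b)$. On acceptance, the walk outputs that cell and ends. Otherwise it continues.

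*2) Selection.* Examine the $J$ candidates in order of decreasing length. Check the claim $(k,b)$ sequentially, with limit $\lceil\log_2J\rceil+3$. Select the first candidate accepted, and let $u$ be its left end.

*3) Measurement.* Let $\Omega=\lceil A_2\log(nB)\rceil$ for a large constant $A_2$. Retain, at random, either the even or the odd powers of $\Omega$ up to $\Omega^3\bar G$. By noisy binary search, find the largest retained $t_0$ for which $(u,u+t_0]$ appears to contain no low states. Appendix D specifies the comparison. Set $t_0=1$ if there is none.

Then take $t=t_0,2t_0,4t_0,\dots$, for at most $J'=\lceil\log_2(128M\Omega)\rceil$ values. For each $t$, draw one uniform position in $(u,u+t]$ and check sequentially that it is low, with limit $\lceil\log_2J'\rceil+3$. At the first acceptance, return $\hat G_s=4t$.

**Proposition 3:** This routine uses $O(B\log\log(nB))$ measurements in expectation. Suppose the numbering of the states is correct, the route attains $\Lambda(P)$, the earlier estimates are calibrated, and $B\ge\Lambda(P)$. Then it returns a calibrated $\hat G_s$ with probability at least $c$, conditionally on the past.

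*Proof:* See Appendix D. ∎

## VI. Combined Search and Learning

The number of numberings and routes is bounded in terms of $K$, so both can be guessed.

**Algorithm 1.** For $B=1,2,4,\dots$, perform the following trial a sufficiently large constant number of times.

1. Guess a numbering of the states and a route, uniformly at random.
2. Learn $\hat G_1,\dots,\hat G_S$ in order, as in Section V. Abandon the trial if a routine returns nothing.
3. Execute one run with these estimates.
4. Check sequentially whether the left ends of the cells in the final list have label $\star$. For the $j$th position so examined since the start of the algorithm, use the limit $\lceil\log_2(2j^2/\delta)\rceil$. At the first acceptance, stop and declare the corresponding sequence.

**Theorem 2 (Unknown Kernel):** Algorithm 1 depends only on the distributions, $n$ and $\delta$. Under every $P\in\mathcal P_n$ it is $\delta$-reliable, and

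$$\mathbb E_P\tau\le C\big(\Lambda(P)\log\log n+\log(1/\delta)\big).$$

*Proof:* See Appendix E. ∎

**Theorem 3 (Price of an Unknown Kernel):**

1. If $K\ge3$, $n\ge n_0(K)$ and $e^{-\sqrt n}\le\delta\le1/8$, then $\Gamma(n,\delta)\asymp\log\log n$.
2. If $K=2$, then $\mathsf D(P,\delta)\asymp1/\pi_\star+\log(1/\delta)$ and $\Gamma(n,\delta)\le C$.

*Proof:* For $K\ge3$, a searcher that does not know the kernel cannot tell how deeply to bisect a boundary. There are order $\log\log n$ essentially different depths, and they compete for the same probes. See Appendix F. ∎

## VII. Application to Spectrum Sensing

Suppose two systems, labeled 0 and 1, occupy alternating bands of about $L$ channels, where $L$ is a power of two. A fraction $q\in(0,1]$ of the boundaries from 0 to 1 carry an idle gap of about $\ell=2^{-d}L\ge4$ channels, where $d\ge1$ is an integer. The off-diagonal entries of the kernel are

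$$P(0,1)=\frac{1-q}L,\quad P(0,\star)=\frac qL,\quad P(1,0)=P(\star,0)=\frac1L,\quad P(\star,1)=\frac{1-1/L}\ell,\tag{6}$$

and $P(1,\star)=0$. Merging $\star$ with 1 gives a symmetric binary chain that flips with probability $1/L$. Given this chain, each run of ones independently begins with a gap with probability $q$. The gap has a geometric length of mean $\ell$, truncated at the end of the run.

A prober can examine the windows $[2jL,2jL+L]$. With conditional probability at least $c$, such a window contains exactly one flip, from 0 to 1. After $d$ bisections, the right end is then idle with probability at least $q/e$. Thus $O(d/q)$ probes find an idle channel with probability at least $1/2$, and Proposition 1 gives

$$\Lambda(P)\le Cd/q.\tag{7}$$

On the other hand, $P^t(x,\star)\le q2^{-d}$ for all $t$ and all $x\ne\star$. A procedure that never moves left therefore needs at least $c2^d/q$ measurements. So does any procedure when the labels are independent with the same marginals.

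For $q=1$ and $\ell=4$, dependence and revisiting thus reduce the search cost from at least order $L$ to $O(\log L)$. With $n=L^2$, Algorithm 1 achieves $O(\log L\log\log L+\log(1/\delta))$ without knowing the band structure or the gap width.

## VIII. Conclusion

For a fixed set of label distributions and unrestricted access to the sequences, the optimal delay of quickest search is determined, up to constants, by an explicit index of the Markov kernel. Dependence can change the order of the delay once there are three labels. Not knowing the kernel then costs a worst-case factor of order $\log\log n$, unless the error level is extremely small. The best dependence on $K$, and the corresponding results for searchers that can only move forward, remain open.

## Appendix A: Basic Estimates

We use the maximal inequality for averages. If $S_m$ is a sum of $m$ i.i.d. nonnegative variables with mean $\nu$, then $\mathbb P(\sup_mS_m/m\ge z)\le\nu/z$. It also applies to counts of events whose conditional probabilities are at most $\nu$.

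This gives the bound $1/50$ for sequential checks. The probability that at least half of $t$ checks err is at most $2^t100^{-t/2}=5^{-t}$, which gives their other two properties.

The constants in this appendix depend only on $K$.

**Lemma 1:** Let $\lambda_k=1+1/(2MG_k)$.

(a) For $k\ge2$, we have $g_k^2\le MG_k\,g_k$ entrywise, and the mean time to reach a state below $k$ is at most $MG_k$. Passages with given ends and with interior states at least $k$ have weighted mean length at most $2MG_k$. Multiplying the weight of each step by $\lambda_k$ increases their total weight, and the entries of $g_k$, by a bounded factor.

(b) An *excursion* from $x$ runs until the next visit to a state at most $x$. It ends below $x$ with probability $1/G_x$, visits any given $y>x$ with probability at most $1/G_y$, and has mean length at most $M$. In particular, $W(a,b)\le1/G_{a\vee b}$ for $a\ne b$, and $\kappa_s\le1$.

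*Proof:* (a) Stopping at the first visit to $v$ gives $g_k(x,v)\le G_k$ and $g_k(x,v)g_k(v,y)\le G_kg_k(x,y)$. Sum over $v$. The matrix $g_k^2$ counts paths with one marked position, which gives the mean length. If $U$ is the restriction of $p$ to the states at least $k$, then

$$(I-\lambda_kU)^{-1}=\sum_{j\ge0}(\lambda_k-1)^j(Ug_k)^jg_k\le2g_k.$$

(b) For $x\ge2$, the number of excursions until one ends below $x$ is geometric with mean $G_x$. The mean number of visits to $y$ per excursion is therefore $g_x(x,y)/G_x\le1$. For $x=1$, this mean is a ratio of stationary probabilities, and is again at most 1. Given one visit to $y$, the mean number of visits is at least $G_y$. ∎

**Lemma 2 (Padding and Trimming):** There is a constant $C_0$ such that the slowed chain satisfies

(a) $p_t(x,x)\ge c\,e^{-Ct/G_x}$;

(b) $p_t(x,y)\le C\,p_{t'}(x,y)$ whenever $0\le t-t'\le t/C_0$.

For the unslowed chain, (a) holds if $K!$ divides $t$ and $G_x\ge C_0$, and (b) holds if $K!$ divides $t-t'$.

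*Proof:* Let $Q=P$ in the unslowed case and $Q=p$ in the slowed case. Let $m$ be the number of states of $Q$.

(a) Let $t\le G_x$. By Lemma 1(b), with probability at least $1/2$ the first $\lfloor t/(4M)\rfloor$ excursions all return to $x$ and have total length below $t$. So $x$ is visited at least $t/(8M)$ times on average during $[0,t)$.

Take $t=Jh\le G_x$ with $J=16M$, and split the times by their residue modulo $h$. Each class contributes at most $1+\sum_{j=1}^{J-1}p_{jh}(x,x)$ visits on average. Hence this sum is at least 1.

It follows that $Q^h$ has a closed walk of weight at least $m^{-J}/J$ through $x$, or through its label in the unslowed case. Erasing loops gives a cycle through that point with length at most $m$ and no smaller weight. Repeating the cycle gives $p_{m!h}(x,x)\ge c$.

Concatenation proves (a) for multiples of $m!$ when $G_x\ge J$. In the slowed chain, holding steps have weight at least $1/2$. They handle both the remainders and the case $G_x<J$.

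(b) Consider a walk of $Q^h$ with $J=m^2m!$ steps. Split it into $m\cdot m!$ groups of $m$ steps. Each group contains a closed subwalk of length at most $m$, so some length $d$ occurs in at least $m!$ groups. Deleting $m!/d$ of these subwalks does not reduce the weight.

Applied to a heaviest walk, this gives $Q^{Jh}\le m^JQ^{(J-m!)h}$ entrywise. Hence $Q^t\le m^JQ^{t-m!h}$ for $t\ge Jh$. In the slowed case, round $t-t'$ up to a multiple of $m!$ and restore the difference by holding steps. ∎

For $x\le i$, call a path from $x$ to $x$ *$i$-clean* if it visits no other state at most $i$ and if, for every $t$ up to its length, at least $\alpha t$ of its first $t$ positions have state $x$. Here $\alpha>0$ is fixed in the next lemma.

For $x\ne y$, let $V_\ell(x,y)$ be the weight of the paths from $x$ to $y$ that have length at most $\ell$ and contain neither $x$ nor $y$ in their interior.

**Lemma 3:** The following hold for the slowed chain.

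(a) For a constant $\alpha>0$, the $i$-clean paths from $x$ to $x$ of length $t$ have total weight at least $ce^{-Ct/G_i}$. The same holds with "last" in place of "first".

(b) For $x\ne y$ and $i=x\vee y$,

$$p_t(x,y)\ge c\,e^{-Ct/G_i}\,t\,V_{t/2}(x,y).$$

Moreover, $V_{t/2}(x,y)\ge W(x,y)/2$ if $t\ge8MG_i$.

*Proof:* (a) For $t\le G_i$, Lemma 2 gives $p_t(x,x)\ge c_0$. By Lemma 1(b), another state at most $i$ is visited within $t$ steps with probability at most $tM/G_i$. By the maximal inequality, the first $m$ excursions have total length at most $m/\alpha$ for all $m$, except with probability $M\alpha$.

Take $\alpha=c_0/(4M)$. For $t\le\alpha G_i$, the clean paths then have weight at least $c_0/2$. Concatenate such paths, or use holding steps if $\alpha G_i<1$. Reversing the order of the excursions preserves weight and gives the second assertion.

(b) Concatenate a clean path of length at most $t/2$, a path counted by $V_{t/2}(x,y)$, and any path from $y$ to $y$ of the remaining length. The first visit to $y$ determines this decomposition, so no path is counted twice. Apply (a) and Lemma 2(a). The last assertion follows from Lemma 1(a) and Markov's inequality. ∎

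**Lemma 4:** Let $\xi_u$ be indicators, determined by the trajectory, such that any $m$ distinct ones all equal 1 with probability at most $\zeta^m$. For a prober with at most $B$ probes, let $D_u$ be the distance from $u$ to the nearest probe strictly to its right. For every $\phi\ge0$ with $\phi(\infty)=0$,

$$\mathbb E\sum_u\xi_u\phi(D_u)\le B\Big(\log K+\zeta\sum_{D\ge1}(e^{\phi(D)}-1)\Big).$$

*Proof:* Condition on the prober's randomness. For a fixed set of at most $B$ probe positions, expanding the product gives

$$\mathbb E\prod_u\big(1+(e^{\phi(D_u)}-1)\xi_u\big)\le\exp\Big(\zeta B\sum_D(e^{\phi(D)}-1)\Big).$$

There are at most $K^B$ transcripts. Sum this bound over their probe sets and apply Jensen's inequality. ∎

## Appendix B: Proof of Proposition 1

We work with the unslowed chain. We may assume that the prober is deterministic and that state 1 is not a target.

Let $E(u,L)$ be the event that a position strictly between $u$ and $u+L$ is probed. It is determined by the states outside this open interval, because the prober sees only those states until it first enters.

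Fix a block $\gamma$ of type $(a,k,b)$ and length $\ell$, and let $i=a\vee b$. Let $\nu(\gamma)$ be the expected number of occurrences of $\gamma$ whose interior is probed. Let $\eta>0$ be a sufficiently small constant.

*Step 1: Loops.* Suppose $a=b$ and $G_k\le\eta G_i$. Conditioning on the states outside $(u,u+\ell)$ gives

$$\mathbb P(\gamma\text{ occurs at }u,\ E(u,\ell))\le\frac{w(\gamma)}{p_\ell(i,i)}\,\mathbb P(E(u,\ell)).$$

At most $B\ell$ of the events $E(u,\ell)$ occur. By Lemma 2(a),

$$\nu(\gamma)\le CB\,\ell\,e^{C\ell/G_i}w(\gamma)\le CB\,G_k\,\lambda_k^\ell\,w(\gamma).\tag{8}$$

*Step 2: Crossings.* Suppose $a\ne b$, $i<j\le k$ and $G_j\le\eta G_i$. Let $\ell^*=\lceil4MG_j\rceil$ and $L=\ell+\lceil C_0\ell^*\rceil$.

Consider the passages $\gamma'$ from $a$ to $b$ that have interior states at least $j$ and length $\ell'\le\ell^*$. By Lemma 1(a), their total weight is at least $W_j(a,b)/2$. Since $\ell'\equiv\ell\pmod{K!}$, for every $y$ we have

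$$p_{L-\ell}(b,y)\le Ce^{C\ell/G_i}\,p_{L-\ell'}(b,y).$$

For $\ell'\le\ell$ this follows by padding at $b$, and for $\ell'>\ell$ by trimming. Conditioning on the states outside $(u,u+L)$ now gives

$$w(\gamma')\,\mathbb P(\gamma\text{ at }u,\ E(u,L))\le Ce^{C\ell/G_i}\,w(\gamma)\,\mathbb P(\gamma'\text{ at }u,\ E(u,L)).$$

Let $\xi_u$ indicate that a passage from $a$ to $b$ starts at $u$. Summing over $\gamma'$ and $u$,

$$\nu(\gamma)\le Ce^{C\ell/G_i}\frac{w(\gamma)}{W_j(a,b)}\ \mathbb E\sum_u\xi_u\mathbf 1\{D_u<L\}.$$

These passages cannot overlap. By the Markov property and Lemma 1(b), Lemma 4 applies with $\zeta=1/G_i$. Taking $\phi(D)=\log(1+G_i/L)\mathbf 1\{D<L\}$ bounds the expectation by $CB/\log(1+G_i/L)$.

Now $L\le CG_j(1+\ell/G_k)$, and $\log(1+z/r)\ge r^{-1}\log(1+z)$ for $r\ge1$. The factor $(1+\ell/G_k)e^{C\ell/G_i}$ is at most $C\lambda_k^\ell$ for small $\eta$. Therefore

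$$\nu(\gamma)\le\frac{CB\,\lambda_k^\ell\,w(\gamma)}{W_j(a,b)\log(eG_i/G_j)}.\tag{9}$$

*Step 3: Routes.* Fix a route and indices $r\le s$. For a block $\gamma$ of the $r$th type, let $Y(\gamma)$ count its descendants that follow steps $r+1,\dots,s$. By (2),

$$\sum_\gamma w(\gamma)Y(\gamma)=W(a_r,k_r,b_r)\,\rho_{r+1}\cdots\rho_s.$$

Cutting $\gamma$ along the marked line of descent expresses this sum as a product of boundedly many factors. Each factor is some $G_j$ with $j\ge k_r$, or some $W(x,y)$ with $x\vee y\ge k_r$. By Lemma 1(a), inserting $\lambda_{k_r}^{\ell(\gamma)}$ multiplies the sum by at most $C$.

Let $\mathcal R$ be the event that a target with this route is probed. On $\mathcal R$, some block of the $r$th type with $Y\ge1$ has a probed interior. Hence $\mathbb P(\mathcal R)\le\sum_\gamma\nu(\gamma)Y(\gamma)$. If (8) applies to step $r$, or (9) applies with the minimizing $j$ in (4), we obtain

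$$\mathbb P(\mathcal R)\le CB\,\kappa_r\rho_{r+1}\cdots\rho_s.\tag{10}$$

This covers $r=1$, since $G_1=\infty$. In the remaining cases, (3) and (4) give $\kappa_r\ge c\rho_r\ge c\kappa_{r-1}\rho_r$, so (10) follows from the same bound for $r-1$.

Minimizing over $r$ gives $\mathbb P(\mathcal R)\le CB\mu_s$ for every $s$. Summing over the boundedly many routes completes the proof. ∎

## Appendix C: Proof of Proposition 2

The measurement bound holds by construction. For the success probability, we reveal to the analysis the states of all probed positions. The interiors of distinct cells are then independent Markov bridges.

Fix a stage $s\ge1$, and put $(x,y)=(a_{s+1},b_{s+1})$. Calibration gives $AG_k\le L\le CG_k$ and $L'\ge AL/(64M)$. For $s\ge2$ it also gives $AG_i\le L'\le CG_i$. For $s=1$ it gives $L'\ge cBL$.

Let $\omega(z,z')=1$ if $z=z'$, and $\omega(z,z')=G_kW(z,z')$ otherwise. Define

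$$\theta_s=\frac{\omega(x,y)}{p_L(x,y)},\qquad\beta=p_L(a,x)\,p_L(x,y)\,p_L(y,b).$$

By Lemmas 2(a) and 3(b), $p_L\ge c\,\omega$ for each of the three pairs in $\beta$. The product of their $\omega$-values is $G_kW(a,k,b)$. Thus

$$\theta_s\le C,\qquad\beta\ge c\,G_kW(a,k,b)/\theta_s.\tag{11}$$

We prove inductively that, with probability at least $c$, stage $s$ produces at least

$$cB\mu_s/\theta_s\tag{12}$$

true cells. This quantity is bounded away from zero because $B\mu_s\ge1$.

The cell of stage 0 is true with probability at least $c$. Indeed, by Lemma 1(a), state 1 is reached before its left end with probability at least $1/2$, and Lemma 2(a) then applies with $G_1=\infty$. Below, $m\ge1$ is the number of true cells in the previous list.

### A. Loop Stage

With probability at least $1/2$, at least half of the true cells survive screening, and the false cells use at most $10C_{s-1}B$ checks. Then $R\ge B/m$. Screening does not involve the interiors.

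Let $Z$ count the outputs of true survivors for which the four positions $u+3jL,\dots,u+(3j+3)L$ have states $(i,x,y,i)$. By padding, each output has this pattern with probability between $c\beta$ and $C\beta$. Two distinct outputs both have it with probability at most $C\beta^2$. Hence

$$\mathbb EZ^2\le\mathbb EZ+C(\mathbb EZ)^2.$$

For $s\ge2$, we have $m\ge cB\mu_{s-1}$ and

$$\mathbb EZ\ge c\min\{B,\ mG_i/G_k\}\,\beta\ge cB\mu_s/\theta_s.$$

For $s=1$, the same final bound follows from $L'\ge cBL$. The Paley–Zygmund inequality gives (12).

### B. Success of One Walk

Consider a true cell in a crossing stage, and a position $u$ in its middle third. Let $\mathcal Z=[u-L,u+2L]$. Call the path in the cell *good for $u$* if the following hold.

- The states at $u-L,\ u,\ u+L,\ u+2L$ are $a,x,y,b$.
- The path to the left of $\mathcal Z$ is $i$-clean from $a$ to $a$, with density measured from its right end.
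- The path to the right of $\mathcal Z$ is $i$-clean from $b$ to $b$.

By Lemma 3(a), this has probability at least $c\beta/p_{L'}(a,b)$. Condition on such a path.

A valid node $(v,v')$ satisfies $v\le\max\mathcal Z$ and $v'\ge\min\mathcal Z$. At a height $h\le H$, its range therefore contains $\mathcal Z$ and the $\lfloor\ell_h/8\rfloor$ positions on either side of it. The range has between $\ell_h$ and $5\ell_h$ positions. By cleanliness, a uniform pair is a valid node of the next height with probability at least $(\alpha/50)^2$.

Call a step *correct* if it pops an invalid node, or pushes a valid node onto a valid one. For large $A_1$, every step is correct with conditional probability at least $0.99$.

Let $e_t$ be the number of incorrect steps among the first $t$. Invalid nodes are pushed only by incorrect steps, so there are at most $e_t$ correct pops. The height after $t$ steps is thus at least $t-4e_t$. By the maximal inequality, the height rule abandons the walk with probability at most $0.08$. The sequential check abandons it with probability at most $0.02$.

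Next let $\Psi$ be the sum of $\pm2^{\text{height}}$ over the stack, with a plus sign for valid nodes and a minus sign for invalid ones. From height $h$, a correct step increases $\Psi$ by at least $2^h$, and an incorrect step decreases it by at most $2^{h+1}$. The drift is at least $2^{h-1}$, while $|\Psi|\le2^{H+1}$. If $h_t$ is the height from which step $t$ is taken, optional stopping gives

$$\mathbb E\sum_t2^{h_t}\le2^{H+2}.\tag{13}$$

In particular, at most 8 steps are taken from height $H-1$ on average. The walk therefore ends at an invalid node of height $H$ with probability at most $0.08$.

Also by (13), the expected number of probes in $\mathcal Z$ before the peek is at most $32A_1L/\ell_H\le32A_1/A_0$. This is below $0.01$ for large $A_0$.

Consequently, with probability at least $1/2$, the walk reaches a valid node of height $H$ without probing $\mathcal Z$. It then outputs exactly $[u,u+L]$ with probability at least $c/L$. These events are disjoint for different $u$. Summing over $u$ and using (11),

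$$\mathbb P(\text{true output})\ge c\,\frac{L'}L\,\frac\beta{p_{L'}(a,b)}\ge c\,\frac{\rho_s\theta_{s-1}}{\theta_s}.\tag{14}$$

### C. Cost of One Walk

A walk on a false cell takes $O(1)$ steps on average, because of its sequential check. Every walk takes at most $2H+1$ steps, and by (4),

$$H+1\le C\log(eG_i/G_k)\le C/\kappa_s\le CB.$$

For a true cell, let $h^*$ be the largest height $h\le H$ at which the cell contains a valid node. Suppose the walk survives $t$ steps, and at most $t/4$ of them contain a wrong test. Its stack then contains a valid node of height at least $t/4$, so $t\le4h^*$. The last time at which more than a quarter of the steps contain wrong tests has bounded mean, by Hoeffding's inequality. The mean number of steps is therefore at most $C(1+\mathbb Eh^*)$.

A valid node of height $h$ contains a path counted by $V_{\ell_h}(a,b)$. A union bound over its starting position gives

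$$\mathbb Eh^*\le2+\frac{L'}{p_{L'}(a,b)}\sum_{h=3}^HV_{\ell_h}(a,b).$$

Such a path is either a passage or visits some $v<i$ other than $a$ and $b$. The number of visits to $j$ in a block of type $(a,j,b)$ is geometric with mean $G_j$. In the other case, cut the path at its first and last visits to $v$. The middle piece has total weight at most $\ell$. Hence

$$V_\ell(a,b)\le p(a,b)+\sum_{j>i}W(a,j,b)\min\{1,\ell/G_j\}+\ell\sum_vV_\ell(a,v)V_\ell(v,b).$$

Sum the first two terms over $\ell=\ell_h$, $3\le h\le H$. The result is at most

$$C\max_{i<j\le k}W_j(a,b)\log(eG_i/G_j)=C\,W(a,k,b)/\kappa_s.$$

For the last term, apply Lemma 3(b) to the two halves of the cell. For $\ell\le L'/8$ it gives

$$p_{L'}(a,b)\ge c\,L'^2\,V_\ell(a,v)V_\ell(v,b).$$

That term thus contributes at most $C\sum_h2^{-h}$ to $\mathbb Eh^*$. Since $L'/p_{L'}(a,b)\le C\theta_{s-1}/W(a,b)$, the mean number of steps is at most

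$$C\big(1+\theta_{s-1}\rho_s/\kappa_s\big).\tag{15}$$

### D. Completion of the Crossing Stage

Consider the first

$$m'=\big\lceil\min\{m,\ B\kappa_s/(\theta_{s-1}\rho_s)\}\big\rceil$$

true cells. Without the total step limit, their walks are independent and identically distributed. By (14) and the induction hypothesis, the number of their true outputs is binomial with mean at least $cB\mu_s/\theta_s\ge c$. It reaches half of its mean with probability at least some constant $c'$.

By (15), and the $O(B)$ bound on a single walk, these walks and those on all false cells take $O(B)$ steps on average. Choose $C_s'$ so large that they exceed the limit with probability at most $c'/2$. This proves (12). ∎

## Appendix D: Proof of Proposition 3

Each execution of the earlier stages, together with its candidate search, costs $O(B)$ in expectation. This is because a rejection costs $O(1)$ on average, while an acceptance costs $O(R)$ in a survivor and $O(h+1)$ in a walk that has reached height $h$.

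There are $O(\log\log(nB))$ executions. Selection costs $O(J)$, and measurement costs $O(\log\log(nB))$. This proves the cost bound. Now assume the hypotheses of the proposition, and put $C_*=8MC_0$.

### A. A Long Candidate Exists

We show that, with probability at least $c$, some candidate has end states $(k,b)$ and length at least $C_*G_k$. With probability at least $c$, the earlier stages satisfy (12), or give a true cell of stage 0 when $s=1$.

Suppose $a=b$, and let $L=\lceil8MG_k\rceil$. In each true survivor, retain at least $c\min\{R,L'/L\}$ examined positions $v$ that are at least $2L$ apart. Count those for which $v-L,v,v+L$ have states $(i,k,i)$. The calculation of Appendix C-A shows that this count is positive with probability at least $c$.

Given such a position, its survivor outputs a cell with end states $(k,i)$ with probability at least $0.9$. The length of this cell is at least $L'/2\ge C_*G_k$.

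Suppose $a\ne b$. Let $H$ be the largest height with $L^{(H)}\ge C_*G_k$, which exists for large $A$. Consider an execution whose cutoff satisfies $H\le d\le2H+1$. Apply Appendix C with $L=L^{(H)}$ and $(x,y)=(k,b)$. Three adjustments are needed.

- Earlier peeks add at most $8L/\ell_H\le8/A_0$ expected probes in $\mathcal Z$.
- Some false peek is accepted with probability at most $\sum_h5^{-h-3}\le0.01$. Acceptance of a true peek below height $H$ already gives a long enough candidate.
- Replacing the cap $H$ by $d$ increases $h^*$ to at most $2h^*+1$.

Thus (14), (15) and the binomial argument remain valid up to constants. They give the required candidate.

Given that candidate, with probability at least $0.9$ the selection accepts no false claim and does not reject the longest cell with end states $(k,b)$. The selected cell then has a length $t$ with $C_*G_k\le t\le L'\le CG_b$. Its interior is still a bridge from $k$ to $b$, because selection used only probed positions.

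### B. The Selected Cell Exhibits the Right Scale

Translate $u$ to 0, and let $\sigma$ be the first position with a low state. We claim that, under the bridge law,

$$\mathbb E\Big[\mathbf 1\{\sigma>G_k/4\}\cdot\#\{0<v\le8MG_k:X_v<k\}\Big]\ge cG_k.\tag{16}$$

For the unconditioned chain started at $k$, let $f_r(z)=\mathbb P(\sigma=r,X_\sigma=z)$ and $f(z)=\sum_rf_r(z)$. Padding at $b$ gives

$$p_t(k,b)=\sum_{z<k}\sum_{r\le t}f_r(z)\,p_{t-r}(z,b)\le C\sum_{z<k}f(z)\,p_t(z,b).$$

Given the exit state $z$, the number of visits to $k$ is geometric with mean $G_k$, and Lemma 1(a) bounds the mean of $\sigma$ by $MG_k$. At least half of $f(z)$ therefore comes from $G_k/4<r\le4MG_k$.

For $4MG_k<v\le8MG_k$, padding at $z$ and trimming now give

$$\sum_{z<k}\ \sum_{G_k/4<r\le4MG_k}f_r(z)\,p_{v-r}(z,z)\,p_{t-v}(z,b)\ge c\sum_{z<k}f(z)\,p_t(z,b).$$

Divide by $p_t(k,b)$ and sum over $v$ to obtain (16).

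### C. Measurement

By Lemmas 1(a) and 2(a), from any starting state the expected fraction of low states in the next $\lceil4MG_k\rceil$ positions is at least a constant $c_1$. By Azuma's inequality, a window of length $t\ge CG_k$ has a low fraction below $c_1/3$ with probability at most $e^{-ct/G_k}$.

The candidates lie in a fixed region of length $(nB)^C$ to the right of all earlier probes. Let $\mathcal E$ be the event that every window starting in this region, with length at least $\Omega G_k/4$, has a low fraction of at least $c_1/3$. A union bound makes $\mathbb P(\mathcal E^c)$ smaller than any prescribed constant if $A_2$ is large.

A comparison at scale $t$ tests a constant number of uniform positions in $(u,u+t]$. It distinguishes a low fraction of zero from one of at least $c_1/3$, with error at most $1/3$.

We use the following result of [15]. A threshold in an ordered list of $m$ elements can be found with probability at least $3/4$ using $O(\log m)$ comparisons, if their errors are independent and have probability at most $1/3$. The random-walk proof there uses only this upper bound on the error.

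Fix a trajectory that satisfies $\mathcal E$ and $\sigma>G_k/4$. At most one power of $\Omega$ lies in $(G_k/4,\Omega G_k/4)$, so with probability at least $1/2$ no retained power does. In that case the binary search returns, with probability at least $3/4$, a value satisfying

$$G_k/(4\Omega)\le t_0\le\max\{1,G_k/4\}.$$

The subsequent scan then includes a scale $t^*\in[8MG_k,16MG_k)$. Suppose the position drawn at that scale is low. With probability at least $0.9$, the scan accepts a truly low position at some scale $t\le t^*$. Since $t\ge\sigma>G_k/4$, the estimate $4t$ is calibrated.

Averaging with (16), the success probability is at least $c(c-\mathbb P(\mathcal E^c))$. Here the constants do not depend on $A_2$. Taking $A_2$ large completes the proof. ∎

## Appendix E: Proofs of Theorems 1 and 2

*Lower bound.* Truncate a $\delta$-reliable procedure after $\lceil4\mathbb E\tau\rceil$ measurements, and also probe its declared position. This gives a prober that encounters $\star$ with probability at least $5/8$. By Proposition 1, $\Lambda(P)\le C(1+\mathbb E\tau)$.

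Next take two independent label trajectories $\mathsf T$ and $\mathsf T'$. Compare the experiment that draws measurements from $\mathsf T$ with the one that draws them from $\mathsf T'$, keeping both trajectories in the sample space. The divergence of the first from the second is at most $C\,\mathbb E\tau$.

The event $\{\mathsf T'_{\hat u}=\star\}$ has probability $\pi_\star\le1/2$ in the first experiment and at least $1-\delta$ in the second. Data processing gives

$$C\,\mathbb E\tau\ge\tfrac12\log\frac1{4\delta}\ge\tfrac16\log\frac1\delta.$$

The two inequalities prove the lower bound of Theorem 1.

*Reliability.* In item 4 of Algorithm 1, a wrong position is ever accepted with probability at most $\sum_j\delta/(2j^2)<\delta$. Each rejection costs $O(1)$ on average. The single acceptance costs $O(\log j+\log(1/\delta))$, where $j$ is at most the total length of the final lists.

*Known kernel.* Use the correct numbering and an optimal route, with $B=\lceil\Lambda(P)\rceil$, $\bar G=\lceil G_2\rceil$ and $\hat G_s=\lceil G_{k_s}\rceil$. Repeat items 3 and 4. By Proposition 2, each repetition stops the procedure with conditional probability at least $c$. This proves the upper bound of Theorem 1.

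*Unknown kernel.* By Propositions 2 and 3, a trial with $B\ge\Lambda(P)$ stops the algorithm with conditional probability at least $c$. Repeat each budget often enough to raise this to $3/4$. Summing over the doubling budgets gives

$$\mathbb E_P\tau\le C\big(\Lambda(P)\log\log(n\Lambda(P))+\log(1/\delta)\big).$$

Finally, the mean time for the label chain to hit $\star$ is at most $Kn^K$. Applying Proposition 1 to a consecutive scan gives $\Lambda(P)\le Cn^K$. This proves Theorem 2. ∎

## Appendix F: Proof of Theorem 3

### A. At Least Three Labels

The upper bound follows from Theorems 1 and 2.

For the lower bound, let $L$ be the largest power of two with $KL^2\le n$. Let $\mathcal D$ consist of the powers of two $d\le\log_2L-2$, so that $|\mathcal D|\ge c\log\log n$. Let $P_d$ be the kernel (6) with $q=d/L$.

If $K>3$, split label 1 into $K-2$ labels, chosen independently and uniformly at each position. A prober can simulate this extra randomness. In all cases $P_d\in\mathcal P_n$. By (7), Theorem 1 and $\delta\ge e^{-\sqrt n}$,

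$$\mathsf D(P_d,\delta)\le CL\qquad\text{for all }d\in\mathcal D.\tag{17}$$

Fix a prober with $B$ probes. Until it encounters $\star$, it behaves as it would on the merged binary chain, whose law does not depend on $d$. Let $\mathbb E_0$ refer to its execution on that chain, and let $\xi_u$ indicate a flip from 0 to 1 between $u$ and $u+1$.

A gap starting at $u+1$ is probed only if its length is at least $D_u$. Hence

$$\mathbb P_{P_d}(\text{encounter }\star)\le\frac{2d}L\,\mathbb E_0\sum_u\xi_u\exp(-2^dD_u/L).$$

Since $d$ ranges over powers of two,

$$\sum_{d\in\mathcal D}d\,e^{-2^dz}\le C\psi(z),\qquad\psi(z)=\begin{cases}\tfrac12\log(e/z),&0<z\le1,\\e^{-z},&z>1.\end{cases}$$

Indeed, for $z\le1$, the terms with $2^d\le1/z$ sum to at most $2\log_2(1/z)$, and the remaining terms decay doubly exponentially. The case $z>1$ is immediate.

We also have $\sum_{D\ge1}(e^{\psi(D/L)}-1)\le CL$. Lemma 4 with $\zeta=1/L$ therefore gives

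$$\sum_{d\in\mathcal D}\mathbb P_{P_d}(\text{encounter }\star)\le CB/L.$$

Suppose a procedure is $\delta$-reliable and has mean delay at most $T$ under every $P_d$. As in Appendix E, it gives a prober with $B=\lceil4T\rceil+1$ for which every term on the left is at least $5/8$. Hence $T\ge cL\log\log n$. Together with (17), this proves part 1.

### B. Two Labels

Write 0 for the other label and $\lambda$ for the second eigenvalue of $P$. Then

$$P^t(0,\star)=\pi_\star(1-\lambda^t)\le2\pi_\star,\qquad P^t(0,0)\ge1-2\pi_\star.$$

Suppose $\pi_\star\le1/4$ and all probes so far have returned 0. By the bridge formula and reversibility, the next probe finds $\star$ with probability at most $4\pi_\star$. The two lower-bound arguments of Appendix E therefore give $\mathsf D(P,\delta)\ge c(1/\pi_\star+\log(1/\delta))$. For $\pi_\star>1/4$, the logarithmic term suffices.

Conversely, $P\in\mathcal P_n$ implies $|\lambda|\le1-1/n$. Examine positions $2n$ apart, using the sequential checks in item 4 of Algorithm 1. Each position is a target with conditional probability at least $\pi_\star/2$. The mean delay is thus $O(1/\pi_\star+\log(1/\delta))$, without knowledge of $P$. Every kernel satisfying Section II-D belongs to some $\mathcal P_n$, so part 2 follows. ∎
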